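\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cB}{\mathcal B}
\newcommand{\cJ}{\mathcal J}
\newcommand{\hh}{\mathsf H}
\newcommand{\bc}{\bm c}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\fro}[1]{\|#1\|_{\mathsf F}}
\newcommand{\nuc}[1]{\|#1\|_{*}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ld}{ld}
\DeclareMathOperator{\sr}{sr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Simultaneous Blind Demixing and Super-resolution\\ at the Optimal Rate via Rescaled Hankel Lift}
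\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the recovery of $K$ signals with $r$ spikes each from $n$ samples of their mixture, when the unknown point spread functions lie in known random subspaces of dimension $s$. Wang, Chen, Fan, Zhao and Yu stated that Hankel nuclear norm minimization recovers a fixed $\mu_1$-incoherent tuple if $n\gtrsim\mu_1Ksr\log(sn)$. We remove the incoherence assumption and, for sub-Gaussian subspaces with $s\ge\log^5(Kn)$, the logarithm. With $n\gtrsim Kr(s+\log^5(Kn))$ samples, a sequence of rescaled convex programs recovers all tuples at once, whatever their separation, amplitudes or damping. It converges linearly and amplifies noise only by a constant on the central half of the samples. For $s\ge\log^5(Kn)$ this sample size is optimal up to a constant among methods that recover all low-rank lifts. We also prove a uniform guarantee of the same order for the original program on incoherent signals, and show that on arbitrary signals it needs $n\gtrsim Ksr^2/\log^2n$.
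\end{abstract}

\section{Introduction}
Simultaneous blind demixing and super-resolution asks for $K$ spike trains, each blurred by its own unknown point spread function, from low-frequency samples of their sum. The case $K=1$ is blind super-resolution \cite{chi,ytw,vhl}. Larger $K$ models joint radar-communication receivers \cite{vargas} and multi-user channels \cite{daei}.

The solution is not unique unless the point spread functions are constrained. The usual constraint places each of them in a known random subspace of dimension $s$. The $n$ samples then become linear measurements of $K$ matrices whose vectorized Hankel lifts have low rank.

Wang, Chen, Fan, Zhao and Yu \cite{wang} proposed to minimize the sum of the nuclear norms of these lifts, a program they call MVHL. Their theorem states exact recovery of a fixed tuple with $r$ spikes per signal when $n\gtrsim\mu_0\mu_1Ksr\log(sn)$. Here $\mu_0$ and $\mu_1$ are coherence parameters of the subspaces and of the signals. The batch size required in their proof leads to a bound quadratic in $K$, and Chen \cite[Remark III.4]{chen} records the result as $O(K^2sr\log^4(sn))$. Scaled gradient descent is known to succeed with a sample size quadratic in $Ksr$ \cite{chen}. Atomic norm minimization needs $O(Ksr\log^2(sn))$ samples for separated spikes with random coefficient vectors \cite{daei}; see the comparison in \cite{chen}. All these guarantees restrict the signals. Separation-free results exist for other measurement models, such as dense Gaussian measurements \cite{cqxy,wcxy} and Fourier-sparse interpolation \cite{ckps}.

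In this paper we assume nothing about the signals except the total rank of their lifts, and we attain the order $Ksr$ with no logarithmic factor. There are two new ingredients. The first is a method that rescales the rows and columns of the lift by log-concave weights learned from the data. The second is a uniform lower bound for the measurements whose cost per spike is the sum $s+\log^5(Kn)$. Standard chaining bounds \cite{rv,kmr} multiply $s$ by the logarithms.

Several ideas come from earlier work. Equalizing leverage scores by diagonal scaling goes back to Forster \cite{forster} and is used for coherent matrix completion in \cite{cbsw,wzz}. The log-determinant surrogate is from \cite{fhb}. Making progress outside a few rows and columns is an idea of Kelner et al.\ \cite{kllst}. We also use Maurey's empirical method as in \cite{rv} and the small-ball method \cite{mendelson}. For bounded subspaces we use compression by mirror descent \cite{zhang}; Burstein, Iosevich and Krause \cite{bik} use entropic descent to obtain a two-logarithm bound for subsampled Fourier matrices.

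\section{Problem formulation and proposed method}
\subsection{Problem Formulation}
The $k$-th signal has $r_k$ spikes, with locations $\tau_{k,l}$ and amplitudes $d_{k,l}$. The spectrum of its point spread function is $B_kh_k$, where $B_k\in\C^{n\times s}$ is known and $h_k\in\C^s$ is not. Let $b_{k,j}^\hh$ be row $j$ of $B_k$, and put
\[
x^\natural_{k,j}=\sum_{l=1}^{r_k}d_{k,l}\,e^{-2\pi\imath j\tau_{k,l}}\,h_k\in\C^s .
\]
Stacking over $k$ gives vectors $b_j,x_j^\natural\in\C^{Ks}$. We observe
\[
y_j=b_j^\hh x_j^\natural+\xi_j,\qquad 0\le j<n,
\]
where $\xi$ is noise. The target is the matrix $X^\natural$ with columns $x_j^\natural$. As in \cite{wang}, the locations can be read from it by MUSIC.

We take $n=2n_1-1$, discarding one sample if necessary, and write $\cI=\{0,\dots,n_1-1\}$. An \emph{array} is a family $Z=(z_{pq})_{p,q\in\cI}$ of vectors in $\C^{Ks}$. We identify it with the block diagonal matrix whose $k$-th block, of size $sn_1\times n_1$, is formed from the $k$-th parts of the $z_{pq}$. Ranks, norms and singular values $\sigma_i$ refer to this matrix. For $I\subset\cI$, $P_I$ is the coordinate projection onto the rows, or the columns, with index in $I$. The vectorized Hankel lift is the array $\cH(X)=(x_{p+q})$, and MVHL is
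\begin{equation}\label{eq:mvhl}
\min_X\nuc{\cH(X)}\quad\text{s.t.}\quad b_j^\hh x_j=y_j,\quad 0\le j<n .
\end{equation}
We have $\rank\cH(X^\natural)\le\sum_kr_k$ \cite{vhl}. This remains true if the exponentials are damped and each spike has its own coefficient vector.

\subsection{Proposed Method}
For a real sequence $\alpha=(\alpha_p)_{p\in\cI}$, let $Z^\alpha=(e^{-\alpha_p-\alpha_q}z_{pq})$. This rescaling preserves rank. Put $\ld(Z)=\sum_i\log(1+\sigma_i(Z))$, and define
\begin{align*}
Q_\alpha(X,Z)&=\sum_{p,q}e^{-2\alpha_p-2\alpha_q}\big(\nm{z_{pq}-x_{p+q}}^2+|b_{p+q}^\hh z_{pq}-y_{p+q}|^2\big),\\
\Phi(X,Z,\alpha)&=\ld(Z^\alpha)+\delta^{-1}Q_\alpha(X,Z)+\theta\sum_p\alpha_p .
\end{align*}
Here $\delta$ is a small constant and $\theta=\delta^4/\bar s$, with $\bar s$ given in Assumption~\ref{as}. The method takes a tolerance $\eta>0$. It multiplies $y$ and $\eta$ by a common factor so that $\eta^2=\delta^2\theta$, and undoes this at the end. Starting from $X=0$ and $Z=0$, it repeats the following round.
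\begin{enumerate}
\item Let $\alpha$ minimize $\Phi(X,Z,\cdot)$ over the nonnegative convex sequences.
\item If at most $n_1/16$ entries of $\alpha$ exceed $1$, stop and return $\widehat X=X$.
\item Let $L$ be the part of the singular value decomposition of $Z^\alpha$ with singular values above $1$. Replace $(X,Z)$ by a solution of
\begin{equation}\label{eq:step}
\min_{X',Z'}\ \nuc{(Z')^\alpha-L}+\delta^{-1}Q_\alpha(X',Z').
\end{equation}
\end{enumerate}

Both minima exist by coercivity, and \eqref{eq:step} is convex. Step 1 is convex too. Indeed, $\sum_{i\le l}\log\sigma_i(Z^\alpha)$ is the logarithm of the norm of a diagonally scaled compound matrix, so it is convex in $\alpha$ by the three lines theorem. Convexity of $\ld(Z^\alpha)$ follows by weak majorization \cite{bhatia}. As in \cite{wang}, we regard convex programs as solved exactly.

\section{Main results}
Only the subspaces are subject to an assumption.

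\begin{assumption}\label{as}
The vectors $b_0,\dots,b_{n-1}$ are independent, $\E\,b_jb_j^\hh\succeq I_{Ks}$, and one of the following holds.
\begin{itemize}
\item[(a)] $\E\exp(|b_j^\hh z|^2/\kappa^2)\le2$ for all unit vectors $z$. Then we set $\bar s=s+\log^5(Kn)$.
\item[(b)] $\nm{b_{k,j}}^2\le\mu_0s$ for all $k,j$. Then we set $\bar s=\mu_0s\log^2(Kn)$.
\end{itemize}
\end{assumption}
Constants depend only on $\kappa$ in case (a) and are absolute in case (b).

\begin{remark}
Case (a) covers independent Rademacher or Gaussian entries. Case (b) covers the model of \cite{wang} when its row distribution has mean $\bar b=0$. It also covers $\nm{\bar b}<1$, after rescaling by $(1-\nm{\bar b}^2)^{-1/2}$. The remaining case $\nm{\bar b}=1$ must be excluded for $K\ge2$. There $\bar b^\hh b_{k,j}=1$ almost surely, so signals with $h_k=\bar b$ cannot be told apart.
\end{remark}

The proofs of the following results are in Section~\ref{sec:proofs}.

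\begin{theorem}\label{thm:main}
There are constants $\delta$ and $C$ with the following property. Let Assumption~\ref{as} hold, let $R\ge1$, and let
\[
n\ge C\bar sR .
\]
Then, with probability at least $1-(Kn)^{-10}$, the following holds for all $X^\natural$ with $\rank\cH(X^\natural)\le R$, all $\eta>0$ and all $\xi$ with $\nm\xi\le\eta$. The method stops within $C(1+\log_+(\nm y/\eta))$ rounds, and
\begin{equation}\label{eq:err}
\sum_{n/4\le j\le3n/4}\nm{\widehat x_j-x_j^\natural}^2\le C\eta^2 .
\end{equation}
\end{theorem}

For point sources, the central columns determine the others.

\begin{corollary}\label{cor}
In the setting and on the event of Theorem~\ref{thm:main}, let $\xi=0$ and $x^\natural_{k,j}=\sum_{l\le r_k}z_{k,l}^{\,j}h_{k,l}$. Suppose that $\sum_kr_k\le R$ and $\varrho^{-1}\le|z_{k,l}|\le\varrho$, with $R$ and $\varrho$ known. For every $\epsilon>0$, all of $X^\natural$ is recovered to Frobenius error $\epsilon$ by $O(nR\log(1+\varrho)+\log_+(\nm y/\epsilon))$ rounds and $2K$ further convex programs.
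\end{corollary}

\begin{remark}
In the setting of \cite{wang} we have $R=Kr$ and $\varrho=1$. In case (a) with $s\ge\log^5(Kn)$, the sample condition is $n\gtrsim Ksr$. This is optimal for the class in Theorem~\ref{thm:main}: fixing $R$ locations and varying their coefficient vectors gives a linear space of dimension $sR$ inside that class. We do not claim optimality for the smaller class with one coefficient vector per signal. In case (b), $\mu_1$ is replaced by a second logarithm. So for bounded $\mu_1$ our bound in case (b) exceeds the one stated in \cite{wang} by a logarithm.
\end{remark}

The next theorem concerns the original program. Let $\cH(X^\natural)=U\Sigma V^\hh$ be a compact singular value decomposition of rank at most $R$. Call $X^\natural$ \emph{$\mu_1$-incoherent} if $\fro{P_{\{p\}}U}^2$ and $\fro{P_{\{p\}}V}^2$ are at most $\mu_1R/n$ for all $p$. The incoherence assumption of \cite{wang} implies this with $R=Kr$.

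\begin{theorem}\label{thm:mvhl}
Let $\xi=0$.
\begin{itemize}
\item[(i)] Let Assumption~\ref{as} hold and $n\ge C\mu_1\bar sR$. With probability at least $1-(Kn)^{-10}$, every $\mu_1$-incoherent $X^\natural$ is the unique solution of \eqref{eq:mvhl}.
\item[(ii)] Let $8\le Ks\le n$ and $n\log^2n\le cKsr^2$, where $c>0$ is a small absolute constant. For any law of the subspaces there is a fixed tuple of undamped signals, each with at most $r$ spikes and one point spread function, that fails to solve \eqref{eq:mvhl} with probability at least $1/2$.
\end{itemize}
\end{theorem}

\begin{remark}
Part (ii) shows that Theorem~\ref{thm:main} is false for MVHL itself. Its proof also explains the range of $j$ in \eqref{eq:err}. If the vector $h$ used there is taken orthogonal to $b_0,\dots,b_{\ell-1}$, the data stay polynomially bounded while the first column is exponentially large in $r\sqrt{Ks/n}$. So no method is stable on the outer columns.
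\end{remark}

\section{Proofs of Main Results}\label{sec:proofs}
The subspaces enter through a single condition. It requires that, for every interval $J\subset\{0,\dots,n-1\}$ and every array $M$ with antidiagonal sums $m_j=\sum_{p+q=j}m_{pq}$,
\begin{equation}\label{eq:cond}
\sum_{j\in J}\nm{m_j}^2\le C_0\Big(\sum_{j\in J}|b_j^\hh m_j|^2+\bar s\nuc M^2\Big).
\end{equation}
We first show that \eqref{eq:cond} implies recovery, and then that it holds with high probability.

\subsection{Deterministic Recovery Condition}
\begin{theorem}\label{thm:det}
Suppose that \eqref{eq:cond} holds, that $\delta$ is small enough in terms of $C_0$, and that $R\le\delta^5n_1/\bar s$. Then the conclusion of Theorem~\ref{thm:main} holds.
\end{theorem}

In this subsection $C$ depends only on $C_0$, and not on $\delta$. Put $\sr(M)=\sum_i\sigma_i/(1+\sigma_i)$. A \emph{knot} of a convex sequence is an endpoint of $\cI$ or a point where the second difference is positive.

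Consider a function $F(\alpha)=\ld(M^\alpha)+\sum_{p,q}e^{-2\alpha_p-2\alpha_q}g_{pq}$ with $g_{pq}\ge0$. It is smooth because the rank of $M^\alpha$ is constant. Define the \emph{energy} of $I\subset\cI$ as $\varepsilon(I)=-\sum_{p\in I}\partial_pF(\alpha)$. In terms of the singular triples $(\sigma_i,u_i,v_i)$ of $M^\alpha$,
\begin{equation}\label{eq:energy}
\varepsilon(I)=\sum_i\frac{\sigma_i}{1+\sigma_i}\big(\nm{P_Iu_i}^2+\nm{P_Iv_i}^2\big)+2\sum_{p,q}\big(1_I(p)+1_I(q)\big)e^{-2\alpha_p-2\alpha_q}g_{pq}.
\end{equation}

\begin{lemma}\label{lem:bal}
Let $\alpha^0$ be convex and $\vartheta>0$. Let $\alpha$ minimize $F(\alpha)+\vartheta\sum_p\alpha_p$ over the convex sequences $\alpha\ge\alpha^0$, and put $\cB=\{p:\alpha_p>\alpha^0_p\}$. Then:
\begin{itemize}
\item[(i)] $\vartheta|\cB|\le\varepsilon(\cI)\le\vartheta n_1$;
\item[(ii)] $\varepsilon(I)\le4\vartheta|I|$ for every interval $I$ that contains a knot of $\alpha$;
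\item[(iii)] every maximal interval of $\cB$ contains a knot of $\alpha^0$.
\end{itemize}
\end{lemma}
\begin{proof}
Every feasible direction $\psi$ satisfies $\sum_p\psi_p(\vartheta-\varepsilon(\{p\}))\ge0$. The direction $\psi=1$ gives the upper bound in (i).

The second difference of $-1_\cB$ is negative only at points outside $\cB$ that have a neighbor in $\cB$. At such points $\alpha-\alpha^0$ has positive second difference, and hence so does $\alpha$. Thus $-1_\cB$ is feasible, which gives the lower bound.

For (ii), let $p_0\in I$ be a knot. The tent $\psi_p=(1-|p-p_0|/(2|I|))_+$ is feasible, since its second difference can be negative only at $p_0$. It is at least $1/2$ on $I$ and its sum is at most $2|I|$.

If (iii) failed for some interval, $\alpha-\alpha^0$ would have nonnegative second differences on it and would vanish at its two neighbors. It could then not be positive on the interval.
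\end{proof}

Next we describe the antidiagonals under a convex weight $\beta$. For integers $t\ge0$ with both indices in $\cI$, let
\[
\phi^\beta_j(t)=\beta_{\lfloor j/2\rfloor-t}+\beta_{\lceil j/2\rceil+t}.
\]
This is convex and nondecreasing in $t$. Let $h_j$ be the largest $t$ with $\phi_j^\beta(t)\le\phi_j^\beta(0)+1$, and put
\[
I_j=\{\lfloor j/2\rfloor-h_j,\dots,\lceil j/2\rceil+h_j\},\qquad w_j=\sum_{p+q=j}e^{-2\beta_p-2\beta_q}.
\]

\begin{lemma}\label{lem:geo}
The interval $I_j$ contains a knot of $\beta$. There is an affine function $l$ with $\beta\le l\le\beta+1$ on $I_j$. Moreover,
\[
e^{-2}|I_j|e^{-2\phi_j^\beta(0)}\le w_j\le2|I_j|e^{-2\phi_j^\beta(0)} .
\]
\end{lemma}
\begin{proof}
Write $I_j=\{p,\dots,q\}$. If it contains no endpoint of $\cI$, then $\phi_j^\beta(h_j+1)>\phi_j^\beta(h_j)$. This reads $\beta_{q+1}-\beta_q>\beta_p-\beta_{p-1}$, so there is a knot in $I_j$.

Let $l$ be the chord of $\beta$ over $I_j$. The values of $l-\beta$ at two points with sum $j$ are nonnegative and add up to at most $1$.

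The lower bound on $w_j$ comes from the terms in $I_j$. The upper bound follows because $\phi_j^\beta(t)-\phi_j^\beta(0)\ge t/(h_j+1)$ for $t>h_j$.
\end{proof}

Now fix a round, and let $(X,Z,\alpha)$ be the state after Step 1. Let $\varepsilon$ be the energy of $\ld(Z^\alpha)+\delta^{-1}Q_\alpha$, and put $\Gamma=\theta n_1$. Our hypotheses and Lemma~\ref{lem:bal}(i) give
\begin{equation}\label{eq:budget}
R\le\delta\Gamma,\qquad n_1\nm\xi^2\le\delta^2\Gamma,\qquad 2\sr(Z^\alpha)+4\delta^{-1}Q_\alpha(X,Z)\le\Gamma .
\end{equation}

Put $\Delta=X-X^\natural$ and $N=Z-\cH(X^\natural)$. The error $N^\alpha$ may be large on a few rows and columns, and the method cannot see which ones. We suppress them with a second weight, used only in the analysis. Let $\beta$ minimize
\[
\ld(N^\beta)+\delta^{-2}\theta\sum_p\beta_p
\]
over the convex sequences $\beta\ge\alpha$. From now on $I_j$, $h_j$ and $w_j$ refer to this $\beta$. Let $\cB=\{p:\beta_p>\alpha_p\}$ and $S=\cI\setminus\cB$. Let $\Omega\supset\cB$ be the union of all intervals $I\subset\cI$ with $|I\cap\cB|>\delta|I|$.

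By interlacing, $\sr(N^\beta)\le\sr(N^\alpha)\le\sr(Z^\alpha)+R\le\Gamma$. Lemma~\ref{lem:bal}(i) therefore gives $|\cB|\le2\delta^2n_1$. Passing to a subcover of overlap at most two gives $|\Omega|\le2|\cB|/\delta\le4\delta n_1$. By Lemma~\ref{lem:bal}(iii), every maximal interval of $\cB$, and hence of $\Omega$, contains a knot of $\alpha$. Lemma~\ref{lem:bal}(ii) now yields
\begin{equation}\label{eq:small}
\varepsilon(\cB)\le8\delta^2\Gamma,\qquad\varepsilon(\Omega)\le16\delta\Gamma .
\end{equation}
Call $j$ \emph{bad} if $I_j\subset\Omega$, and \emph{good} otherwise.

\begin{lemma}\label{lem:err}
We have
\[
\fro{N^\beta}^2+\sum_jw_j\nm{\Delta_j}^2\le C\delta\Gamma,\qquad\sum_{j\ \mathrm{bad}}w_j\nm{\Delta_j}^2\le C\delta^2\Gamma .
\]
\end{lemma}
\begin{proof}
Let $Q[I]$ be the part of $Q_\alpha(X,Z)$ that comes from rows $p\in I$. We claim that every set $\cJ$ of antidiagonals satisfies
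\begin{equation}\label{eq:local}
\sum_{j\in\cJ}w_j\nm{\Delta_j}^2\le CQ\Big[\bigcup_{j\in\cJ}I_j\Big]+C\delta^2\big(\Gamma+\fro{N^\beta}^2\big).
\end{equation}

We may assume that all $j\in\cJ$ have the same parity. Put
\[
\ell_j=\lfloor h_j/3\rfloor+1\ge|I_j|/6,\qquad I_j'=\{\lfloor j/2\rfloor,\dots,\lfloor j/2\rfloor+\ell_j-1\}\subset I_j .
\]
Go through $\cJ$ in order of decreasing $h_j$, and keep $j$ if $I'_j$ is disjoint from the intervals already kept. This assigns each $j\in\cJ$ to a kept $j_0$ with $|I_j|\le|I_{j_0}|$ and $|j-j_0|\le2(\ell_{j_0}-1)$.

Fix a kept $j_0$ and write $I,I',\ell$ for $I_{j_0},I'_{j_0},\ell_{j_0}$. Let $J=\{j:|j-j_0|\le2(\ell-1)\}$. For $j\in J$ and $p\in I'$, the indices $j-p$, $\lfloor j/2\rfloor$ and $\lceil j/2\rceil$ lie in $I$. With $l$ from Lemma~\ref{lem:geo}, the sum $l(p)+l(q)=:\Lambda_{p+q}$ depends only on $p+q$. The same lemma gives $w_j\le C\ell e^{-2\Lambda_j}$ for every $j$ assigned to $j_0$.

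Let $M$ have entries $e^{-\Lambda_{p+q}}(z_{pq}-x^\natural_{p+q})$ on $I'\times I$ and zeros elsewhere. For $j\in J$,
\[
e^{\Lambda_j}m_j=\ell\Delta_j+\sum_{p\in I'}(z_{p,j-p}-x_j),\qquad
e^{\Lambda_j}b_j^\hh m_j=\ell\xi_j+\sum_{p\in I'}(b_j^\hh z_{p,j-p}-y_j).
\]
Since $l\ge\beta\ge\alpha\ge0$ on $I$, condition \eqref{eq:cond} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:block}
\ell\sum_{j\in J}e^{-2\Lambda_j}\nm{\Delta_j}^2\le C\big(Q[I']+\ell\nm\xi^2+\bar s\nuc M^2/\ell\big).
\end{equation}

Let $(\sigma_i,u_i,v_i)$ be the singular triples of $N^\beta$. The matrix $M$ is obtained from $P_{I'}N^\beta P_I$ by diagonal contractions. Hence
\[
\nuc M^2\le\Big(\sum_i\frac{\sigma_i}{1+\sigma_i}\nm{P_Iv_i}^2\Big)\Big(\sum_i\sigma_i(1+\sigma_i)\nm{P_{I'}u_i}^2\Big).
\]
The interval $I$ contains a knot of $\beta$, so Lemma~\ref{lem:bal}(ii) bounds the first factor by $24\delta^{-2}\theta\ell$. The kept intervals $I'$ are disjoint, so the second factors add up to at most
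\[
\sum_i\sigma_i(1+\sigma_i)\le\sr(N^\beta)+2\fro{N^\beta}^2 .
\]
Summing \eqref{eq:block}, and using $\bar s\theta=\delta^4$ and \eqref{eq:budget}, proves \eqref{eq:local}.

Apply \eqref{eq:local} to all $j$. We have $Q[\cI]\le\delta\Gamma$ and $\fro{N^\beta}^2\le2\sum_jw_j\nm{\Delta_j}^2+2Q[\cI]$. For small $\delta$ the term $\fro{N^\beta}^2$ can be absorbed, which gives the first assertion. For the second, apply \eqref{eq:local} to the bad $j$ and use $Q[\Omega]\le\delta\varepsilon(\Omega)\le16\delta^2\Gamma$.
\end{proof}

\begin{lemma}\label{lem:good}
If $j$ is good, then $O_j:=\sum_{p+q=j,\ (p,q)\notin S^2}e^{-2\alpha_p-2\alpha_q}\le C\delta w_j$.
\end{lemma}
\begin{proof}
Since $I_j\not\subset\Omega$, every interval $I\supset I_j$ satisfies $|I\cap\cB|\le\delta|I|$. In particular, $\phi_j^\alpha(t)=\phi_j^\beta(t)$ for all but $2\delta(h_j+1)$ values $t\le h_j$.

We claim that $\phi_j^\alpha(0)\ge\phi_j^\beta(0)-1$. This is clear if $t=0$ is not exceptional. Otherwise $h_j+1\ge1/(2\delta)$, so there are unexceptional values $t_1\le h_j/3$ and $t_2\in[2h_j/3,h_j]$. Convexity gives $\phi_j^\alpha(0)\ge2\phi_j^\alpha(t_1)-\phi_j^\alpha(t_2)\ge\phi_j^\beta(0)-1$.

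Let $f(p)=e^{-2\alpha_p-2\alpha_{j-p}}$. By the claim and Lemma~\ref{lem:geo}, $|I_j|\max f\le e^4w_j$. Each superlevel set $I$ of $f$ is an interval symmetric about $j/2$, so it either contains $I_j$ or lies in $I_j$. It therefore has at most $2\delta(|I|+|I_j|)$ points $p$ with $(p,j-p)\notin S^2$. Integrating over the levels gives
\[
O_j\le2\delta\Big(\sum_pf(p)+e^4w_j\Big)\le2\delta(O_j+w_j+e^4w_j).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:step}
Both $\rank L$ and the optimal value of \eqref{eq:step} are at most $C\delta\Gamma$.
\end{lemma}
\begin{proof}
Write $M_S=P_SMP_S$ for any array $M$. Put $Y=\cH(X^\natural)^\alpha$, $E=Z^\alpha-L$, $L=U\Sigma V^\hh$ and $\rho=\rank L$. Since $\alpha=\beta$ on $S$, Lemma~\ref{lem:err} gives $\fro{N^\alpha_S}^2\le C\delta\Gamma$. The singular triples of $E$ have $\sigma_i\le1$. So Cauchy--Schwarz and \eqref{eq:energy}--\eqref{eq:small} give
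\[
\nuc{E-E_S}\le\sum_{\sigma_i\le1}\sigma_i\big(\nm{P_\cB u_i}+\nm{P_\cB v_i}\big)\le\sqrt{4\Gamma\varepsilon(\cB)}\le6\delta\Gamma .
\]

Since $U^\hh EV=0$, we have
\[
(U^\hh P_SU)\,\Sigma\,(V^\hh P_SV)=U^\hh\big(Y_S+N^\alpha_S+E-E_S\big)V .
\]
Now $\fro{P_\cB U}^2+\fro{P_\cB V}^2\le2\varepsilon(\cB)$. Hence the two outer factors on the left together have at most $4\varepsilon(\cB)$ eigenvalues below $1/2$. The left side therefore has at least $\rho-4\varepsilon(\cB)$ singular values of size at least $1/4$. The right side has at most $R+64\fro{N_S^\alpha}^2+8\nuc{E-E_S}$ such singular values. Thus $\rho\le C\delta\Gamma$.

We now exhibit a competitor in \eqref{eq:step}. Let $Z'$ equal $\cH(X^\natural)$ on $S^2$ and $Z$ elsewhere. Let $x_j'=x_j^\natural$ for good $j$, and $x_j'=x_j$ for bad $j$. Then
\[
(Z')^\alpha-L=(E-E_S)+(E_S-N_S^\alpha).
\]
The last matrix equals $(Y-L)_S$, so its rank is at most $R+\rho$. As $\nm{E_S}\le1$, its nuclear norm is at most $R+\rho+\sqrt{R+\rho}\,\fro{N^\alpha_S}$. Hence $\nuc{(Z')^\alpha-L}\le C\delta\Gamma$.

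Consider the unweighted term of $Q_\alpha(X',Z')$ at $(p,q)$, and let $j=p+q$. On $S^2$ it is $|\xi_j|^2$, plus $\nm{\Delta_j}^2$ if $j$ is bad. Off $S^2$ it is at most twice the old term, plus $2\nm{\Delta_j}^2$ if $j$ is good. The old terms off $S^2$ contribute at most $\delta\varepsilon(\cB)/2$ to $Q_\alpha(X,Z)$. Lemmas~\ref{lem:err} and \ref{lem:good} now give
\[
Q_\alpha(X',Z')\le n_1\nm\xi^2+\delta\varepsilon(\cB)+\sum_{j\ \mathrm{bad}}w_j\nm{\Delta_j}^2+2\sum_{j\ \mathrm{good}}O_j\nm{\Delta_j}^2\le C\delta^2\Gamma .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Suppose that the method does not stop in this round, and let $(X^+,Z^+)$ solve \eqref{eq:step}. The sequence $\alpha^-=(\alpha-1)_+$ is convex, and $\theta\sum_p\alpha^-_p\le\theta\sum_p\alpha_p-\Gamma/16$. Passing from $\alpha$ to $\alpha^-$ multiplies singular values by at most $e^2$, and $Q$ by at most $e^4$. Mirsky's inequality $\sum_i|\sigma_i(M)-\sigma_i(M')|\le\nuc{M-M'}$ \cite{bhatia} gives
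\[
\ld\big((Z^+)^{\alpha^-}\big)\le\ld(Z^\alpha)+2\rank L+e^2\nuc{(Z^+)^\alpha-L}.
\]
By Lemma~\ref{lem:step}, for small $\delta$,
\[
\Phi(X^+,Z^+,\alpha^-)\le\Phi(X,Z,\alpha)+C\delta\Gamma-\Gamma/16\le\Phi(X,Z,\alpha)-\Gamma/32 .
\]
The next Step 1 can only lower this value, and $\Phi\ge0$. In the first round, the constant sequence $T=\frac12\log_+(\nm y/\eta)$ gives $\Phi\le\Gamma(1+T)$. This bounds the number of rounds.

In the last round, $\beta_p\le1$ for all but $n_1/16+|\cB|\le n_1/8$ indices. An antidiagonal with $n/4\le j\le3n/4$ has at least $n/4$ entries, and at most $n_1/4$ of them involve such an index. Thus $w_j\ge e^{-4}n_1/8$. By Lemma~\ref{lem:err}, the left side of \eqref{eq:err} is at most $C\delta\theta=C\eta^2/\delta$.
\end{proof}

\subsection{Validating the Condition and Completing the Proof}
Theorem~\ref{thm:main} follows from Theorem~\ref{thm:det} and the next result.

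\begin{theorem}\label{thm:prob}
Under Assumption~\ref{as}, and for $n$ larger than a constant, \eqref{eq:cond} holds with a constant $C_0$ and with probability at least $1-(Kn)^{-10}$.
\end{theorem}

Put $d=Kn$. Consider families $\bc=(\bc_\gamma)$ of vectors in $\C^s$, indexed by the $d$ pairs $\gamma=(k,f)$ with $0\le f<n$. Write $\nm\bc_{2,1}=\sum_\gamma\nm{\bc_\gamma}$ and $\langle\bc,\bc'\rangle=\re\sum_\gamma\bc_\gamma^\hh\bc'_\gamma$. Let $v_j=v_j(\bc)\in\C^{Ks}$ have $k$-th part $\sum_fe^{2\pi\imath fj/n}\bc_{k,f}$.

The antidiagonal sums of a rank-one array form a convolution. So Parseval's identity, Cauchy--Schwarz and the singular value decomposition show that $m_j=v_j(\bc)$ for some $\bc$ with $\nm\bc_{2,1}\le\nuc M$. It therefore suffices to prove, for a fixed $J$ and with probability at least $1-d^{-12}$, that
\begin{equation}\label{eq:goal}
\sum_j\nm{v_j}^2\le C_0\Big(\sum_j|b_j^\hh v_j|^2+\bar s\Big)\qquad\text{whenever }\nm\bc_{2,1}\le1 .
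\end{equation}
Here and below $j$ ranges over $J$. Note that $\nm{v_j}\le1$.

Multiplying the $b_j$ by independent uniform phases changes neither Assumption~\ref{as} nor \eqref{eq:goal}. We may thus assume that $\E(\re b_j^\hh v)^2\ge\nm v^2/2$ for all $v$. Define $\psi_j$ by $(\psi_j)_{k,f}=e^{-2\pi\imath fj/n}b_{k,j}$, so that $\langle\psi_j,\bc\rangle=\re b_j^\hh v_j$. Primes on $b_j$ and $\psi_j$ denote an independent copy of the sample, and $\epsilon_j$ are independent random signs.

Besides the Johnson--Lindenstrauss lemma and the bounded differences inequality, we use two standard facts \cite{blm}.
\begin{itemize}
\item \emph{Contraction:} if $f_j$ is $\lambda_j$-Lipschitz, then $\E\sup_z\sum_j\epsilon_jf_j(z_j)\le\E\sup_z\sum_j\epsilon_j\lambda_jz_j$, the suprema being over any bounded set of real vectors.
\item \emph{Convex concentration:} a linear map $G$ satisfies $\nm{G\epsilon}\le\fro G+Cu\nm G$ with probability at least $1-2e^{-u^2}$.
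\end{itemize}

\subsubsection{Sub-Gaussian subspaces}
The first step is that the sizes $\nm{v_j}$ can be described at a cost that does not depend on $s$.

\begin{lemma}\label{lem:profile}
For $1/(8n)\le t\le1$ there is a set of at most $\exp(Ct^{-2}\log^3d)$ sequences with the following property. For every $\bc$ with $\nm\bc_{2,1}\le1$, one of these sequences, $\pi$, satisfies
\[
\tfrac12\nm{v_j}-t\le\pi_j\le2\nm{v_j}+t\qquad\text{for all }j .
\]
\end{lemma}
\begin{proof}
Sample $m=\lceil Ct^{-2}\log d\rceil$ indices independently with probabilities $\nm{\bc_\gamma}$, giving any remaining probability to a zero term. This yields an unbiased estimate
\[
\tilde v_j=\frac1m\sum_{l\le m}e^{2\pi\imath f_lj/n}g_l,\qquad g_l\in\C^{Ks},\quad\nm{g_l}\le1 .
\]
We have $\E\nm{\tilde v_j-v_j}\le m^{-1/2}$. By bounded differences, some realization satisfies $\nm{\tilde v_j-v_j}\le t/4$ for all $j$.

By the Johnson--Lindenstrauss lemma, there is a complex linear map $G$ into a space of dimension $C\log d$ that changes the norms of all $\tilde v_j$ and $g_l$ by a factor of at most $2$. Round each $Gg_l$ to a point $\hat g_l$ in a fixed $t/2$-net of the ball of radius $2$. Then $\pi_j=\nm{\frac1m\sum_le^{2\pi\imath f_lj/n}\hat g_l}$ has the required bounds. Each pair $(f_l,\hat g_l)$ takes at most $\exp(C\log^2d)$ values.
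\end{proof}

Let $D=C_1\bar s$, where the large constant $C_1$ is chosen last. No other constant will depend on it. Call $\bc$ \emph{critical} if $\nm\bc_{2,1}\le1$ and $\sum_j\nm{v_j}^2=D$. By scaling, \eqref{eq:goal} follows if $\sum_j|b_j^\hh v_j|^2>c_0D$ for all critical $\bc$. We may assume that $D\le n$, since otherwise no $\bc$ is critical.

\emph{Step 1: levels.} Put $A=D^{1/10}\ge144$ and $t_i=A^{-i}$. Let $i$ range from $1$ to the first index with $t_i\le n^{-1/2}$. There are at most $C\log d$ such levels. For a critical $\bc$, take $\pi$ from Lemma~\ref{lem:profile} with $t=t_i/8$. Set $\lambda^i_j=\pi_j$ if $t_i/4\le\pi_j\le3t_{i-1}$, and $\lambda_j^i=0$ otherwise.

If $t_i<\nm{v_j}\le t_{i-1}$, then $\lambda_j^i>0$. Conversely, if $\lambda_j^i>0$, then $\lambda_j^i/4\le\nm{v_j}\le3\lambda_j^i$. So each $j$ lies in at most three supports. The indices with $\nm{v_j}\le n^{-1/2}$ contribute at most $1$ to $\sum_j\nm{v_j}^2$. Therefore
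\begin{equation}\label{eq:levels}
D/18\le\sum_i\nm{\lambda^i}^2\le48D,\qquad\Big|\bigcup_{l\le i}\operatorname{supp}\lambda^l\Big|\le256D/t_i^2 .
\end{equation}

\emph{Step 2: symmetrization.} Write $f(\lambda,z)=\lambda\min(|z|,\lambda)$, and let
\[
T(\bc)=\sum_{i,j}f(\lambda_j^i,\langle\psi_j,\bc\rangle).
\]
Let $T'$ be the same sum for the second sample. The Paley--Zygmund inequality and \eqref{eq:levels} give $\E T'(\bc)\ge c_1D$, where $c_1>0$ depends only on $\kappa$. The sum $T'(\bc)$ has independent bounded nonnegative terms indexed by $j$. By Chebyshev's inequality, $T'(\bc)\ge c_1D/2$ with probability at least $1/2$.

On the other hand, $\sum_j|b_j^\hh v_j|^2\le c_0D$ implies $T(\bc)\le C\sqrt{c_0}D\le c_1D/4$ for a small constant $c_0$. So the failure probability is at most twice the probability that $T'(\bc)-T(\bc)\ge c_1D/4$ for some critical $\bc$. Swapping $b_j$ and $b_j'$ at random, the latter equals the probability that
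\begin{equation}\label{eq:sym}
\sup_{\bc\ \mathrm{critical}}\sum_iW(\lambda^i,\bc)\ge\frac{c_1D}4,\qquad
W(\lambda,\bc):=\sum_j\epsilon_j\big[f(\lambda_j,\langle\psi'_j,\bc\rangle)-f(\lambda_j,\langle\psi_j,\bc\rangle)\big].
\end{equation}

For a unit vector $z\in\C^s$ and a set $\Lambda\subset J$, we have $\E\exp(\sum_{j\in\Lambda}|b_{k,j}^\hh z|^2/\kappa^2)\le2^{|\Lambda|}$. Take a union bound over $k$, over $\Lambda$, and over a net of $5^{2s}$ vectors $z$. With probability at least $1-d^{-20}$, both samples satisfy
\[
\Big\|\sum_{j\in\Lambda}b_{k,j}b_{k,j}^\hh\Big\|\le C(s+|\Lambda|\log d)\qquad\text{for all }k,\Lambda .
\]
Fix two such samples. Then $\nm{b_{k,j}}^2\le C\bar s$. Integrating over the superlevel sets of $\lambda_j^2$ shows that every $\lambda=\lambda^i$ from Step 1 satisfies
\begin{equation}\label{eq:op}
\Big\|\sum_j\lambda_j^2b_{k,j}b_{k,j}^\hh\Big\|\le C\big(s\nm\lambda_\infty^2+\nm\lambda^2\log d\big)\le CD\log d .
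\end{equation}

\emph{Step 3: a bound for one level.} For a family $H=(H_\gamma)$ and $0<a\le2$, define
\[
\mathcal C(H,a)=\Big\{(\nu_\gamma H_\gamma)_\gamma+\bc'':\ \nu_\gamma\ge0,\ \sum_\gamma\nu_\gamma\nm{H_\gamma}\le2,\ \nm{\bc''}_{2,1}\le a\Big\}.
\]
Let $G=\sum_j\epsilon_j\lambda_j\psi_j$. The supremum of $\langle G,\cdot\rangle$ on $\mathcal C(H,a)$ is at most
\[
2\max_{\gamma:H_\gamma\ne0}\frac{|G_\gamma^\hh H_\gamma|}{\nm{H_\gamma}}+a\max_\gamma\nm{G_\gamma}.
\]
The map $\epsilon\mapsto G_\gamma$ has operator norm at most $C\sqrt{D\log d}$ by \eqref{eq:op}, and Frobenius norm at most $C\sqrt{\bar s}\nm\lambda$. Contraction and convex concentration therefore give
\[
\E_\epsilon\sup_{\mathcal C(H,a)}W(\lambda,\cdot)\le C\big(a\sqrt{\bar s}\nm\lambda+\sqrt D\log d\big).
\]
Only the term containing $a$ pays the factor $\sqrt{\bar s}$.

For $\Lambda\subset J$, let $V_\Lambda$ be the real span of $\{\psi_j,\psi'_j:j\in\Lambda\}$, with the norm $\max_\gamma\nm{H_\gamma}$. For each $\Lambda$ with $|\Lambda|\le256/t_i^2$, take a $1/d$-net of the ball of radius $2\sqrt d$ in $V_\Lambda$. The union $\mathcal N_i$ of these nets has at most $\exp(Ct_i^{-2}\log d)$ elements, and it does not depend on the signs.

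At level $i$ we take a union bound over $\lambda=\lambda^i$, over $H\in\mathcal N_i$, and over $a\in\{1/d,2/d,\dots,2\}$. There are at most $\exp(Ct_i^{-2}\log^3d)$ triples. Changing $\epsilon_j$ changes the supremum by at most $2\lambda_j^2\le6At_i\lambda_j$. By bounded differences, with probability at least $1-d^{-20}$ all triples at all levels satisfy
\begin{equation}\label{eq:one}
\sup_{\mathcal C(H,a)}W(\lambda,\cdot)\le C\big(a\sqrt{\bar s}\nm\lambda+\sqrt D\log d+A\nm\lambda\log^{3/2}d\big).
\end{equation}

\emph{Step 4: summing the levels.} Fix a critical $\bc$. Put $\nu_\gamma=\nm{\bc_\gamma}/2+1/(2d)$ and $F_\gamma=\bc_\gamma/\nu_\gamma$. Use the inner product $\langle H,H'\rangle_\nu=\sum_\gamma\nu_\gamma\re H_\gamma^\hh H'_\gamma$. Then $\sum_\gamma\nu_\gamma\le1$ and $\nm F_\nu^2\le2$.

Let $\Lambda_i=\bigcup_{l\le i}\operatorname{supp}\lambda^l$. Let $F^i$ be the orthogonal projection of $F$ onto $V_{\Lambda_i}$, with $F^i=0$ for $i\le0$. These spaces are nested, so
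\begin{equation}\label{eq:pyth}
\sum_i\nm{F^i-F^{i-5}}_\nu^2\le5\nm F_\nu^2\le10 .
\end{equation}
For $j\in\Lambda_i$, the family $\bc^i=(\nu_\gamma F^i_\gamma)_\gamma$ has the same inner products with $\psi_j$ and $\psi_j'$ as $\bc$. Hence $W(\lambda^i,\bc)=W(\lambda^i,\bc^i)$.

By \eqref{eq:levels} and $A^{10}=D$, we have $|\Lambda_{i-5}|\le256/t_i^2$. Since $\nu_\gamma\ge1/(2d)$, we also have $\max_\gamma\nm{F^{i-5}_\gamma}\le2\sqrt d$. So some $H\in\mathcal N_i$ lies within $1/d$ of $F^{i-5}$. It follows that $\bc^i\in\mathcal C(H,a_i)$ for a grid value $a_i\le\nm{F^i-F^{i-5}}_\nu+2/d$. By \eqref{eq:pyth}, $\sum_ia_i^2\le C$.

Now sum \eqref{eq:one} over the levels, using Cauchy--Schwarz and \eqref{eq:levels}:
\[
\sum_iW(\lambda^i,\bc)\le C\sqrt D\big(\sqrt{\bar s}+A\log^2d\big)\le CC_1^{-2/5}D .
\]
The last step uses $\log^2d\le\bar s^{2/5}$. For large $C_1$ this excludes \eqref{eq:sym}. The failure probability is at most $4d^{-20}$, which proves \eqref{eq:goal} in case (a).

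\subsubsection{Bounded subspaces}
Divide $\psi_j$ and $\psi_j'$ by $\sqrt{\mu_0s}$. Put $f_j=\langle\psi_j,\bc\rangle$ and $f_j'=\langle\psi'_j,\bc\rangle$, which lie in $[-1,1]$. We show that, with probability at least $1-d^{-20}$,
\begin{equation}\label{eq:ghost}
\sum_jf_j'^2\le96\sum_jf_j^2+C\log^2d\qquad\text{whenever }\nm\bc_{2,1}\le1 .
\end{equation}
This suffices. For a fixed $\bc$ with $\E\sum_jf_j'^2\ge8$, Chebyshev's inequality shows that $\sum_jf_j'^2$ is at least half its mean with probability at least $1/2$. That mean is at least $\sum_j\nm{v_j}^2/(2\mu_0s)$. So \eqref{eq:goal} fails with probability at most $2d^{-20}$.

Let $p=\log d$ and $\Psi(H)=\frac12(\sum_\gamma\nm{H_\gamma}^p)^{2/p}$. By H\"older's inequality, the second derivative of $\Psi$ in any direction $\pm\psi_j$ or $\pm\psi'_j$ is at most $e^2p$. Also $\Psi(H)-\langle H,\bc\rangle\ge-1/2$.

Start from $H=0$, and go through the levels $t_i=2^{-i}$ for $0\le i\le\lceil\log_2n\rceil$. At level $i$, as long as some $\psi\in\{\pm\psi_j,\pm\psi'_j\}$ satisfies $\langle\psi,\bc-\nabla\Psi(H)\rangle>t_i$, add $t_i\psi/(e^2p)$ to $H$. Each such step lowers $\Psi(H)-\langle H,\bc\rangle$ by at least $t_i^2/(2e^2p)$. Hence the total number $k_i$ of steps made by the end of level $i$ satisfies
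\[
\sum_it_i^2k_i\le C\log d .
\]
At the end of level $i$, $\nabla\Psi(H)$ reproduces all $f_j$ and $f'_j$ to within $t_i$. Given the unordered pairs $\{\psi_j,\psi_j'\}$, it is determined by a word of length $k_i$ over an alphabet of size at most $d^2$.

Condition on these pairs, and fix a word of length $k$ and a level $i$. Let $Y$ count the $j$ with $|\langle\psi_j,\nabla\Psi(H)\rangle|>2t_i$, and let $Y'$ be the count for the second sample. The order within each pair is uniform and independent of the others, so $\E(3/2)^{Y'}(1/2)^Y\le1$. By Markov's inequality, $Y'\le2Y+9(k+10)\log d$ except with probability $d^{-3k-30}$. A union bound over words and levels gives, for all $\bc$ and $i$,
\[
\#\{j:|f_j'|>3t_i\}\le2\,\#\{j:|f_j|>t_i\}+9(k_i+10)\log d .
\]
Multiply by $t_i^2$ and sum over $i$. For $|f|\le1$ we have
\[
f^2\le36\sum_it_i^2\,1\{|f|>3t_i\}+9n^{-2},\qquad\sum_it_i^2\,1\{|f|>t_i\}\le\tfrac43f^2 .
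\]
This gives \eqref{eq:ghost}, and completes the proofs of Theorems~\ref{thm:prob} and \ref{thm:main}.\hfill$\square$

\subsection{Recovering the Outer Columns}
\begin{proof}[Proof of Corollary~\ref{cor}]
Fix $k$, and write $x_j$ and $\hat x_j$ for the $k$-th parts of $x^\natural_j$ and $\widehat x_j$. Let $\zeta_k$ be their largest distance over the central indices, of which there are at least $2R$. By \eqref{eq:err}, $\sum_k\zeta_k^2\le C\eta^2$.

Let $\mathsf T$ be the forward shift and $G=(1+\varrho)^R$. Some monic polynomial $\pi$ of degree $R$, with coefficient $\ell_1$-norm at most $G$, satisfies $\pi(\mathsf T)x=0$. Among all monic polynomials with this degree and norm bound, let $\hat\pi$ minimize $\max_j\nm{(\hat\pi(\mathsf T)\hat x)_j}$. Here $j$ runs over the last $R$ positions that involve only central columns. This is a convex program, and its value is at most $G\zeta_k$. Redefine $\hat x$ to the right of the center by the recurrence $\hat\pi(\mathsf T)\hat x=0$.

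The sequence $u=\hat\pi(\mathsf T)x$ has norm at most $2G\zeta_k$ at those $R$ positions, and $\pi(\mathsf T)u=0$. So $\nm{u_j}\le2G^n\zeta_k$ at all later positions. At those positions $\hat\pi(\mathsf T)(x-\hat x)=u$, and induction gives $\nm{x_j-\hat x_j}\le2G^{2n}\zeta_k$. The left side is treated in the same way with the roots $1/z_{k,l}$. The total error is at most $C\sqrt nG^{2n}\eta$, and we choose $\eta$ to make this equal to $\epsilon$.
\end{proof}

\subsection{The Program without Rescaling}
\begin{proof}[Proof of Theorem~\ref{thm:mvhl}(i)]
Assume \eqref{eq:cond}. Let $\Delta\ne0$ satisfy $b_j^\hh\Delta_j=0$ for all $j$, and put $N=\cH(\Delta)$. Cut $\{0,\dots,n_1-1\}$ into consecutive intervals $J$. The interval starting at $j_0$ has length $\ell=\lfloor j_0/4\rfloor+1$, except that the last may be shorter. Put $I'=\{\lfloor j_0/2\rfloor,\dots,\lfloor j_0/2\rfloor+\ell-1\}$ and $I''=J-I'\subset\cI$. Treat the indices $j\ge n_1$ by reflection.

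Every $p\in I'\cup I''$ satisfies $(j_0+1)/4\le p+1\le2(j_0+1)$, and $j_0+1$ grows by a factor of at least $5/4$ from one interval to the next. So the sets $I'$ have bounded overlap, as do the sets $I''$. The singular value decomposition of $N$ and Cauchy--Schwarz then give $\sum_J\nuc{P_{I'}NP_{I''}}\le C\nuc N$.

Let $N_J$ be the part of $N$ on the antidiagonals in $J$. It occupies at most $5\ell$ row indices and $5\ell$ column indices. Applying \eqref{eq:cond} to $P_{I'}NP_{I''}$ gives
\[
\fro{N_J}^2\le5\ell\sum_{j\in J}\nm{\Delta_j}^2\le5C_0\bar s\,\nuc{P_{I'}NP_{I''}}^2/\ell .
\]
By incoherence, $|\langle UG,N_J\rangle|\le\sqrt{5\ell\mu_1R/n}\,\fro{N_J}$ whenever $\nm G\le1$. Summing over $J$ gives
\[
\nuc{U^\hh N}\le C\sqrt{\mu_1R\bar s/n}\,\nuc N\le\tfrac14\nuc N .
\]
The same bound holds for $\nuc{NV}$. Pinching with the projections $UU^\hh$ and $VV^\hh$ yields
\[
\nuc{\cH(X^\natural)+N}\ge\nuc{\cH(X^\natural)}+\nuc N-2\nuc{U^\hh N}-\nuc{NV}>\nuc{\cH(X^\natural)} .\qedhere
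\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mvhl}(ii)]
Let $\ell=\lfloor Ks/8\rfloor$, and let $\Pi$ be the projection onto the span of $b_0,\dots,b_{\ell-1}$. Averaging over signs gives a fixed $h\in\{\pm1\}^{Ks}$ with $\E\nm{\Pi h}^2\le Ks/8$. With probability at least $1/2$, we then have $\nm{\Pi h}\le\sqrt{Ks}/2$.

Let $g(t)=T_{r-1}(1+2(\ell-t)/n)$, where $T_{r-1}$ is the Chebyshev polynomial. Then $|g|\le1$ on $[\ell,n]$, and for small $c$,
\[
g(0)\ge\tfrac12\exp\big((r-1)\sqrt{\ell/n}\big)>4n^{3/2}.
\]
Put $x_j=g\big((1-e^{-2\pi\imath\tau j})/(2\pi\imath\tau)\big)$. This is the spectrum of spikes at $0,\tau,\dots,(r-1)\tau$. We have $x_0=g(0)$, and $|x_j|\le2$ for $\ell\le j<n$ once $\tau>0$ is small. Let $\tilde x$ be $x$ with its first $\ell$ entries set to zero. The scalar Hankel matrices of $\tilde x$ and $x$ have nuclear norms $\tilde\nu\le2n^{3/2}$ and $\nu\ge x_0>4n^{3/2}$.

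Take $X^\natural=hx^{\mathsf T}$, whose objective value is $K\sqrt s\,\nu$. The matrix $\Pi h\,x^{\mathsf T}+(h-\Pi h)\tilde x^{\mathsf T}$ gives the same measurements. By Cauchy--Schwarz over the $K$ blocks, its objective value is at most $K\sqrt s(\nu/2+\tilde\nu)<K\sqrt s\,\nu$.
\end{proof}

\section{Conclusion}
Rescaling the vectorized Hankel lift removes the incoherence assumption from simultaneous blind demixing and super-resolution. For sub-Gaussian subspaces of dimension at least $\log^5(Kn)$, a number of samples proportional to $Ksr$ suffices for all signals at once. The original program attains the same order on incoherent signals, but not on all signals. We have not optimized the constants or tested the method numerically. We also leave open the best additive term in case (a), and whether one logarithm suffices in case (b).

\end{document}
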